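# Pacing Without Experts: Horizon-Free Regret Against the Offline Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation with adversarial rewards and a spending plan. Braverman et al. (2026) obtained regret independent of the horizon $T$ against a finite set of experts that stay close to the plan. We obtain it against the offline optimum itself. If some optimal allocation overspends the plan by at most $D$ on every interval, then a deterministic algorithm with indivisible actions has regret $O(1+D)$, without knowing $D$ or $T$. This holds for one resource with arbitrary costs. It also holds for any number of resources when the cost vectors come from a fixed finite set, on which the constant depends. With two resources and unrestricted costs, regret $\Omega(\sqrt{DT})$ is unavoidable.

We also treat inputs on which the best pacing allocation falls $L$ short of the optimum. For finitely many cost vectors, we compete with that allocation with regret $\widetilde O(D+\sqrt{DL})$, in place of the known $O(\sqrt{DT})$. Both terms are necessary, and so is a nearly logarithmic dependence on $T$.

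## 1 Introduction

In online resource allocation (ORA), a learner holds fixed budgets of $m$ resources and faces $T$ requests. It sees the reward and cost of each way of serving the current request and then commits to one. The standard benchmark is the offline optimum, $\mathrm{OPT}$. For stochastic requests of finitely many types, regret against $\mathrm{OPT}$ can be bounded independently of $T$ (Arlotto and Gurvich, 2019; Vera and Banerjee, 2021). For adversarial requests it is linear in $T$, because the learner cannot tell whether to spend now or save for later (Balseiro and Gur, 2019; Immorlica et al., 2022).

A natural remedy is a *spending plan*, which predicts when the budget should be spent but says nothing about which requests deserve it. Stradi et al. (2025) and Braverman et al. (2025) compete with strategies that follow a plan, with regret bounds of order $\sqrt T$ or more. Braverman et al. (2026) then removed the horizon. Against $F$ experts whose cumulative spending stays within $D$ of the plan, their fractional algorithm has regret $O(D\sqrt{\log F})$.

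That guarantee requires someone to supply a short list containing a good strategy. This leaves open the question for the standard benchmark: **if a plan approximately describes how the offline optimum spends, is the plan alone enough to match the optimum, up to a loss independent of the horizon?**

### 1.1 A Toy Example: Hidden Colors

In the toy problem of Braverman et al. (2026), red and blue balls alternate and the learner may keep half of them. The goal is to do as well as the better color.

Now hide the colors, and call a ball red if it is among the $T/2$ most valuable. The only promise is that red balls are evenly spread: any $n$ consecutive balls include at most $n/2+D$ red ones.

There are exponentially many evenly spread colorings. Competing with all of them costs $\Omega(\sqrt{DT})$, by the random-walk construction of Braverman et al. (2025). But the optimal coloring has extra structure, since a single threshold separates red from blue. Persistent overspending or underspending tells the learner on which side of its guess that threshold lies. Section 3 turns this into regret $O(D)$.

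### 1.2 Our Results

The *burst* of an allocation is the largest amount by which it overspends the plan, over all resources and time intervals. Let $D^*$ be the smallest burst of an optimal allocation. Below, $\alpha$ bounds reward-to-cost ratios and $H$ is a condition number of the cost vectors. Both are defined in Section 2.

**Theorem 1.** *There are deterministic, budget-feasible algorithms that play one action per round, know neither $T$ nor $D^*$, and satisfy the following on every input.*

*(a) With one resource and arbitrary time-varying costs,*
$$\mathrm{OPT}-\mathrm{ALG}=O\big(\alpha(1+D^*)\big).$$

*(b) With $m$ resources and $N$ actions having fixed cost vectors,*
$$\mathrm{OPT}-\mathrm{ALG}=O\big(\alpha mN^7H\,(1+D^*)\big).$$

Rewards are arbitrary numbers in $[0,1]$, and no uniqueness or nondegeneracy is assumed. Part (b) covers network revenue management with adversarial fares. It also covers capacitated edge-weighted online matching, where the bound is $\mathrm{poly}(m)(1+D^*)$. The algorithms solve polynomially many linear programs per round.

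The exact optimum may pace badly even though a nearly optimal allocation paces well. Let $\mathrm{OPT}_D$ be the best reward of a feasible allocation with burst at most $D$. We call $L_D=\mathrm{OPT}-\mathrm{OPT}_D$ the *price of pacing*.

**Theorem 2.** *In the setting of Theorem 1(b), fix $D\ge1$ and $T$. Put $\ell=\ln(3\alpha mT)$ and $\kappa=30\alpha mN^2HD\ell$. A deterministic, budget-feasible algorithm that does not know $L_D$ satisfies, on every input,*
$$\mathrm{OPT}_D-\mathrm{ALG}=O\Big(m^2\ell\,\big(\kappa+\sqrt{\kappa L_D}\big)\Big).$$

For fixed costs this is $\widetilde O(D+\sqrt{DL_D})$. Hence regret against $\mathrm{OPT}$ is at most $(1+\varepsilon)L_D+\widetilde O(D/\varepsilon)$ for every $\varepsilon\in(0,1]$.

Section 6 proves the corresponding lower bounds.

- The linear dependence on $D^*$ in Theorem 1 is optimal.
- With two resources, regret $\Omega(ND)$ can be forced while $D^*\le D$. With unrestricted costs this becomes $\Omega(\sqrt{DT})$, so part (a) fails for more than one resource.
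- The term $\sqrt{DL_D}$ in Theorem 2 is necessary. Even when $L_D\le2D$, the regret can be $\Omega(D\log (T/D)/\log\log (T/D))$.

We have not optimized the dependence on $m$, $N$ and $H$.

### 1.3 Related Work

**Online resource allocation.** Dual descent gives $O(\sqrt T)$ regret on i.i.d. inputs and a competitive ratio on adversarial ones (Balseiro et al., 2023). Constant regret is known for finitely many request types under several stochastic models; see Li and Zhang (2026) for recent results. Those results need no bound on $D^*$, but they rely on forecasts of type frequencies. Our controller uses an idea of Vera and Banerjee (2021): an action with enough margin in one linear program remains usable in a nearby one.

**Adversarial network control.** Neely (2010) analyzes drift-plus-penalty against policies with bounded lookahead. The closest work to ours is Liang and Modiano (2018), which builds on the tracking algorithm of Andrews and Zhang (2005). They obtain $O(W)$ regret and backlog when there are finitely many network events and the optimum balances its constraints on every window of $W$ rounds. They also study the peak backlog of the optimum, which is our $D^*$, but there their bounds grow with $T$. Theorem 1 needs neither exact windows nor finitely many reward vectors.

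**Search.** Our price search is in the spirit of contextual search, where total loss can be independent of the horizon (Paes Leme and Schneider, 2018). Here, however, the learner is never told whether a decision was correct.

### 1.4 Comparisons with Prior Work

Stradi et al. (2025) compete with dynamic strategies that obey the plan in each round, with regret of order $\sqrt T$. For all allocations of burst $D$, the summation-by-parts analysis of Braverman et al. (2025) gives $O(\sqrt{DT})$ in ORA. Up to logarithmic and cost-dependent factors, Theorem 2 replaces $T$ by $L_D\le T$.

One might try to derive Theorem 1 from Braverman et al. (2026) by using one expert per price vector in a fine grid. This fails because prices do not determine what the optimum does on tied requests, and those choices may be what keeps it on plan. In Theorem 12 an optimal price vector is known to be zero, yet the regret is $\Omega(\sqrt{DT})$.

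Conversely, our results do not imply theirs. Their bound is better against a small expert class when the price of pacing is large. They also allow arbitrary costs and treat rewards revealed after the decision.

## 2 Models and Preliminaries

### 2.1 Problem Setup

The action set $\mathcal A$ has $N\ge2$ elements, including a null action $\bot$ with zero reward and cost. Action $a$ has a known cost $c(a)\in[0,1]^m$. The plan is $b_1,\dots,b_T\in[0,1]^m$. We write $B_t=\sum_{s\le t}b_s$, and the budget is $B_T$.

In round $t$ the learner sees $b_t$ and the rewards $r_t(a)\in[0,1]$, and then picks an action. An unavailable action is modeled by reward zero. Our guarantees hold on every input, so the adversary may be adaptive. In Theorem 1(a), the costs $c_t(a)$ vary and are revealed with the rewards. Sections 2.2 and 2.3 apply to that case unchanged.

We fix a known $\alpha\ge1$ such that
$$r_t(a)\le\alpha\, c^i(a)\quad\text{whenever }c^i(a)>0.$$
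For fixed costs, the reciprocal of the smallest positive cost entry always works.

Let $\mathcal G$ consist of the differences $c(a')-c(a)$ and the signed unit vectors of $\mathbb R^m$. Let $H$ be any known number such that
$$\|w\|_1\le H\,\Big\|\sum_jw_jg_j\Big\|_\infty$$
for all linearly independent $g_1,\dots,g_k\in\mathcal G$ and all $w\in\mathbb R^k$. The unit vectors show that $H\ge m$.

For matching, independent sets are forests and $w$ is a flow, so $H=m^2$ works. For general $0/1$ costs, Cramer's rule and Hadamard's inequality allow $H=m^{m/2+1}$.

### 2.2 Bursts and Prices

An *allocation* is a sequence $x$ of distributions $x_t\in\Delta(\mathcal A)$, with rewards and costs extended linearly. For an interval $I$, put
$$\mathrm{Rew}_I(x)=\sum_{t\in I}r_t(x_t),\qquad S_I(x)=\sum_{t\in I}\big(c(x_t)-b_t\big).$$
The burst of $x$ is $\max_{I,i}S_I^i(x)$, where $I$ may be empty. Up to a factor of two, this is the subpacing radius of Braverman et al. (2026).

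Let $\mathrm{OPT}^{(t)}$ be the best reward of an allocation on $[t]$ with budget $B_t$, so that $\mathrm{OPT}=\mathrm{OPT}^{(T)}$.

For prices $v\ge0$, a *best response* in round $t$ is an action maximizing $r_t(a)-\langle v,c(a)\rangle$. The *gap* $\gamma_t(a;v)\ge0$ is the amount by which $a$ falls short of this maximum. The dual function is
$$\Phi_I(v)=\sum_{t\in I}\max_a\big\{r_t(a)+\langle v,b_t-c(a)\rangle\big\}.$$
Every allocation satisfies
$$\Phi_I(v)-\mathrm{Rew}_I(x)=\sum_{t\in I}\gamma_t(x_t;v)-\langle v,S_I(x)\rangle.\tag{1}$$

By LP duality, $\mathrm{OPT}^{(t)}=\min_{v\ge0}\Phi_{[t]}(v)$. For any nonnegative budget, the dual minimum is attained in $[0,\alpha]^m$, because at price $v_i\ge\alpha$ no action using resource $i$ beats $\bot$. The optimal value is therefore $\alpha m$-Lipschitz in the budget, in the $\ell_\infty$ norm.

Call a pair $(x,v^*)$ with $v^*\in[0,\alpha]^m$ **$D$-balanced** if:

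- $x$ uses only best responses to $v^*$;
- $x$ has burst at most $D$;
- $S_I^i(x)\ge-D$ for every interval $I$ and every $i$ with $v_i^*>0$.

This property is inherited by every interval of rounds.

**Lemma 3.** *(i) Some optimal allocation belongs to a $2D^*$-balanced pair.*

*(ii) Let $(x,v^*)$ be $D$-balanced and let $t\le T$. There is a budget $B'\ge0$ with $\|B'-B_t\|_\infty\le D$ for which $x$ is optimal on $[t]$. Every allocation that is optimal on $[t]$ for $B'$ uses only best responses to $v^*$. Moreover,*
$$\big|\mathrm{OPT}^{(t)}-\mathrm{Rew}_{[t]}(x)\big|\le\alpha mD.\tag{2}$$

*Proof.* (i) Take an optimal $x$ with burst $D^*$ and an optimal dual $v^*\in[0,\alpha]^m$. By complementary slackness, $x$ uses only best responses, and $S^i_{[T]}(x)=0$ when $v_i^*>0$. The complement of an interval consists of two intervals, so $S_I^i(x)\ge-2D^*$ for such $i$.

(ii) Let $C=\sum_{s\le t}c(x_s)$. Put $B'^{\,i}=C^i$ if $v_i^*>0$, and $B'^{\,i}=\max\{C^i,B_t^i\}$ otherwise. Then $\|B'-B_t\|_\infty\le D$. The pair $(x,v^*)$ satisfies complementary slackness for $B'$, so both members are optimal, and every primal optimum uses only best responses to $v^*$. The Lipschitz bound gives (2). ∎

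### 2.3 Enforcing the Budget

Our algorithms generate *proposals* and pass them through a *filter*. The filter plays the proposal if cumulative actual spending would remain at most $B_t$, and plays $\bot$ otherwise. When an algorithm restarts, its filter restarts too and counts only the new rounds. The learner therefore never spends ahead of the plan.

**Lemma 4.** *If the proposals overspend the plan by at most $W$ in each resource on every prefix, the filter loses reward at most $\alpha m(W+1)$.*

*Proof.* Blame each blocked proposal $a_t$ on a resource $i$ that it would overdraw. Then $c^i(a_t)>0$, so $r_t(a_t)\le\alpha c^i(a_t)$. The proposals blocked before round $t$ have total $i$-cost below $W$, since otherwise $a_t$ would fit in resource $i$. Hence the proposals blamed on $i$ have total $i$-cost at most $W+1$. Summing over $i$ proves the claim. ∎

## 3 A Warm-up Example

Let $m=1$, with arbitrary time-varying costs, and fix $D\ge1$. To *post* a price means to propose a best response to it. Let $Y$ be the cumulative overspending of the proposals.

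The algorithm keeps an interval $[l,u]$, initially $[0,\alpha]$, and works in stages. In a stage, write $w=u-l$ and $p=(l+u)/2$.

1. Post $p$ until $|Y|>D+1$.
2. If $Y>D+1$, post $u+w$ until $Y\le1$. Then continue with $[p,u]$.
3. If instead $Y<-D-1$, post $\max\{0,l-w\}$ until $Y\ge-1$. Then continue with $[l,p]$.

Step 1 tests the midpoint. Steps 2 and 3 undo the spending error caused by the test, so that errors do not accumulate.

**Proposition 5.** *If $(x,v^*)$ is $D$-balanced, the filtered algorithm has regret at most $82\alpha D$ against $x$ on every prefix.*

*Proof.* If $a_t$ is a best response to a price $q$, then
$$0\le\gamma_t(a_t;v^*)\le(q-v^*)\big(c_t(x_t)-c_t(a_t)\big).\tag{3}$$
So a price above $v^*$ spends no more than $x$ in any round, and a price below $v^*$ spends no less.

Since $Y$ moves by at most one per round, every stage starts with $|Y|\le1$. If the test ends with $Y>D+1$, it overspent by more than $D$, which rules out $p>v^*$. If it ends with $Y<-D-1$, it rules out $p<v^*$ in the same way. Thus $v^*\in[l,u]$ throughout.

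During a test, $|Y|\le D+2$. Step 2 posts a price above $v^*$, so there $0<Y\le2D+2$. If $v^*>0$, step 3 posts a price below $v^*$, so there $-2D-2\le Y<0$. Hence $|Y|\le4D$, except possibly in step 3 when $v^*=0$. In that case $Y<0$ and the posted price equals $v^*$, so all gaps vanish.

Outside that case, sum (3) over the rounds $I$ of one step. The total gap is at most $(q-v^*)(S_I(x)-\Delta Y)$, where $\Delta Y$ is the change in $Y$. This is at most $2w\cdot9D$. (If $v^*=0$, then $q-v^*\ge0$, so only the upper bound on $S_I(x)$ is needed.) Each stage has two steps and halves $w$, so all gaps sum to at most $72\alpha D$.

By (1), the regret of the proposals on $[t]$ is their total gap plus $v^*(S_{[t]}(x)-Y)$. The latter term is at most $5\alpha D$. By Lemma 4, the filter loses at most another $5\alpha D$. ∎

## 4 A Horizon-Free Algorithm for Multiple Resources

Two parts of the warm-up fail when $m\ge2$. Overspending one resource does not reveal which price is wrong, and correcting one resource disturbs the others. We handle the first problem by extracting valid price inequalities from the optimal solution of the past. We handle the second with a separate spending controller. Both rest on one sensitivity bound.

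### 4.1 Key Proximity Lemma

The following is a standard form of LP proximity (Cook et al., 1986; Mangasarian and Shiau, 1987). We include a proof to fix the constant.

**Lemma 6.** *Let $g_1,\dots,g_n\in\mathcal G$, $\rho\in\mathbb R^n$ and $u\in\mathbb R_{\ge0}^n$. Consider*
$$\mathrm{LP}(y):\quad\max\Big\{\langle\rho,\sigma\rangle:\ \sum_e\sigma_eg_e\le y,\ \ 0\le\sigma\le u\Big\}.$$
*If $\sigma$ is optimal for $\mathrm{LP}(y)$ and $\mathrm{LP}(z)$ is feasible, then $\mathrm{LP}(z)$ has an optimal solution $\sigma'$ with $\|\sigma'-\sigma\|_1\le H\|y-z\|_\infty$.*

*Proof.* Add slack variables, and let $G$ be the resulting equality matrix. Its columns lie in $\mathcal G$. Let $p$ be $\sigma$ with its slacks, and let $q$ be an optimal solution for $z$ with its slacks.

Consider the vectors $\delta$ with $G\delta=z-y$ whose nonzero coordinates have the same signs as the corresponding coordinates of $q-p$. They form a pointed polyhedron containing $q-p$. Its vertices are supported on independent columns, so they have $\ell_1$ norm at most $H\|z-y\|_\infty$. Write $q-p=\delta'+\delta''$, where $\delta'$ is a convex combination of vertices and $\delta''$ lies in the recession cone. In particular, $G\delta''=0$.

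By the sign condition, both $p+\delta'$ and $p+\delta''$ lie coordinatewise between $p$ and $q$. Thus $p+\delta''$ is feasible for $y$, so $\delta''$ has nonpositive objective value. It follows that $p+\delta'=q-\delta''$ is feasible and optimal for $z$. ∎

As a consequence, the optimal solution of the past agrees with the unknown price on all but a bounded number of rounds.

**Lemma 7.** *Let $(x,v^*)$ be $D$-balanced, with $D\ge1$. Let $\hat x$ be a vertex solution attaining $\mathrm{OPT}^{(t)}$, and pick $\hat a_s$ in the support of $\hat x_s$ for each $s\le t$. Then $\hat a_s$ is a best response to $v^*$ in all but at most $2HD$ rounds.*

*Proof.* Introduce a variable $\sigma_{s,a,a'}\in[0,\hat x_s(a)x_s(a')]$ that moves mass from $a$ to $a'$ in round $s$. Its cost vector is $c(a')-c(a)$ and its objective coefficient is $r_s(a')-r_s(a)$. Every such $\sigma$ turns $\hat x$ into an allocation, and the largest $\sigma$ turns it into $x$.

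The point $\sigma=0$ is optimal for the budget $B_t$. Take $B'$ from Lemma 3. By Lemma 6, moving mass at most $HD$ produces an allocation that is feasible for $B'$ and at least as good as $x$. That allocation uses only best responses to $v^*$. So $\hat x$ puts total mass at most $HD$ on other actions.

A vertex has at most $t+m$ nonzero coordinates, and hence at most $m$ fractional rounds. The number of exceptional rounds is therefore at most $HD+m\le2HD$. ∎

### 4.2 The Exchange Controller

An *exchange* is a hypothetical swap of one action for another. The controller works with a fixed set of $n$ exchanges. Exchange $e$ changes the cost by a fixed $g_e\in\mathcal G$ and has a reward, or *rate*, $\rho_{t,e}$ in round $t$.

In round $t$ the controller receives the rates and a nonempty set $A_t\subseteq\mathcal A$. For each ordered pair of distinct $a,a'\in A_t$, it also receives an exchange $e_t(a,a')$ with cost vector $c(a')-c(a)$. Write $\rho_t(a,a')$ for the rate of that exchange, and put $\rho_t(a,a)=0$. We require that these rates sum to at most zero around every cycle in $A_t$.

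Put $\lambda=HD+1$ and $K=n\lambda$, and define
$$V_t(y)=\max\Big\{\langle\rho_t,\sigma\rangle:\ \sum_e\sigma_eg_e\le y,\ \ 0\le\sigma_e\le\lambda\Big\}.$$
The controller tracks the backlog of its proposals, $Q_t=(Q_{t-1}+c(a_t)-b_t)_+$, starting from $Q_0=0$. In round $t$ it does the following.

1. Among the optimal solutions for $V_t((K+D)\mathbf 1-Q_{t-1})$, find one with least $\sum_e\sigma_e$.
2. Propose $a_t\in A_t$ such that $\sigma_{e_t(a_t,a')}=0$ for every other $a'\in A_t$.

Such an action exists. Otherwise the pairs with $\sigma_{e_t(a,a')}>0$ would contain a cycle. Subtracting a small amount along it would preserve feasibility, would not lower the objective, and would reduce $\sum_e\sigma_e$.

The choice leaves unused capacity on every swap out of $a_t$. The analysis uses this capacity to record whatever the comparator does.

**Lemma 8.** *Suppose $x$ has burst at most $D$ and $x_t\in\Delta(A_t)$ for all $t$. Then the controller's programs are feasible, its proposals have burst at most $2K+D$, and for every $\tau$,*
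$$\sum_{t\le\tau}\sum_{a'\in A_t}x_t(a')\rho_t(a_t,a')\le2\lambda\sum_{t<\tau}\|\rho_{t+1}-\rho_t\|_1.$$

*Proof.* We always have $\|\sum_e\sigma_eg_e\|_\infty\le K$. So $V_t(y)=V_t(\min\{y,K\mathbf 1\})$, and feasibility at $y$ implies $y\ge-K\mathbf 1$. Also, $V_t$ is nondecreasing, and feasibility does not depend on $t$.

Let $Q_t^x\in[0,D]^m$ be the backlog of $x$, and put
$$y_t=(K+D)\mathbf 1-Q_t,\qquad z_t=K\mathbf 1+Q_t^x-Q_t.$$
Then $0\le y_t-z_t\le D\mathbf 1$. We claim that
$$z_t\ge\min\{K\mathbf 1,\ z_{t-1}+c(x_t)-c(a_t)\}.\tag{4}$$
If $Q_t^i=0$, then $z_t^i\ge K$. Otherwise $Q^i$ changed by exactly $c^i(a_t)-b_t^i$, while $Q^{x,i}$ changed by at least $c^i(x_t)-b_t^i$. This proves (4).

The program is feasible at $z_0=K\mathbf 1$. Suppose it is feasible at $z_{t-1}$, and hence at $y_{t-1}$. Lemma 6 gives an optimal $\sigma'$ at $z_{t-1}$ within distance $HD$ of the controller's solution. In particular, $\sigma'_{e_t(a_t,a')}\le\lambda-1$ for every $a'\ne a_t$ in $A_t$.

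Add $x_t(a')$ to each of these coordinates. The result is feasible at $z_{t-1}+c(x_t)-c(a_t)$, and so by (4) it is feasible at $z_t$. Therefore
$$V_t(z_t)-V_t(z_{t-1})\ge\sum_{a'}x_t(a')\rho_t(a_t,a').\tag{5}$$
Feasibility gives $z_t\ge-K\mathbf 1$, so $Q_t\le(2K+D)\mathbf 1$. This is the burst bound, because $Q_t^i$ is the largest overspending on an interval ending at $t$.

Finally, let $U_t(z)=V_t(z)-V_t(K\mathbf 1)$. Then $U_t\le0$ and $U_1(z_0)=0$. For feasible $z$ we have $|U_{t+1}(z)-U_t(z)|\le2\lambda\|\rho_{t+1}-\rho_t\|_1$. The left side of (5) equals $U_t(z_t)-U_t(z_{t-1})$, and summing over $t$ finishes the proof. ∎

### 4.3 Core Algorithm

Rewards take infinitely many values, whereas the controller needs finitely many rates with bounded total movement. We obtain these rates from a shrinking polytope $P_t$ of candidate prices. For $g\in\mathcal G$, define
$$\mathrm{lo}_t(g)=\min_{v\in P_t}\langle v,g\rangle,\qquad w_t(g)=\max_{v\in P_t}\langle v,g\rangle-\mathrm{lo}_t(g).$$

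**Algorithm 1** (parameter $D\ge1$). Set $P_1=[0,\alpha]^m$ and $M=\lfloor2HD\rfloor$. In round $t$:

1. **Choose a central price.** For each of the $N^2$ pairs $(a,a')$, take a maximizer of $\langle v,c(a)-c(a')\rangle$ over $P_t$. Let $v_t$ be their average, and let $o_t$ be a best response to $v_t$.
2. **Form surrogate rewards.** Put
$$\tilde r_t(a)=r_t(o_t)+\mathrm{lo}_t\big(c(a)-c(o_t)\big),\qquad A_t=\{a:\tilde r_t(a)\le r_t(a)\}.$$
3. **Act.** Use one exchange for each triple $(o,a,a')\in\mathcal A^3$, with cost vector $c(a')-c(a)$ and rate $\mathrm{lo}_t(c(a')-c(o))-\mathrm{lo}_t(c(a)-c(o))$. Run the controller with $e_t(a,a')=(o_t,a,a')$, and filter its proposal.
4. **Cut.** Recompute $\hat a_1,\dots,\hat a_t$ as in Lemma 7. For each pair $(a,a')$, list the numbers $r_s(a)-r_s(a')$ over the rounds with $\hat a_s=a$. If there are more than $M$, let $\theta$ be the $(M+1)$-st smallest and impose $\langle v,c(a)-c(a')\rangle\le\theta$. Let $P_{t+1}$ be $P_t$ with these constraints added.

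If the polytope becomes empty or the controller's program is infeasible, play $\bot$ from then on.

Note that $o_t\in A_t$. Also $\rho_t(a,a')=\tilde r_t(a')-\tilde r_t(a)$, so rates sum to zero around cycles.

### 4.4 Completing the Analysis

Fix a $D$-balanced pair $(x,v^*)$. By Lemma 7, among the $M+1$ smallest numbers used for a cut, one comes from a round in which $a$ is a best response to $v^*$. So $v^*$ satisfies every cut, and $v^*\in P_t$ for all $t$.

Every best response $a$ to $v^*$ then lies in $A_t$, because
$$r_t(a)-r_t(o_t)\ge\langle v^*,c(a)-c(o_t)\rangle\ge\mathrm{lo}_t\big(c(a)-c(o_t)\big).$$

For any cost difference $g$, one of the points averaged in step 1 minimizes $\langle v,g\rangle$ over $P_t$. Hence
$$\langle v_t,g\rangle-\mathrm{lo}_t(g)\le(1-N^{-2})\,w_t(g),\qquad w_t(g)\le\alpha m.\tag{6}$$

Surrogate rewards never overstate the reward of a proposal, but they may understate that of the comparator. Let $\epsilon_t$ be the maximum of $r_t(a)-\tilde r_t(a)$ over best responses $a$ to $v^*$, attained at $a_t^*$. Since $o_t$ is a best response to $v_t$, (6) gives $0\le\epsilon_t\le\alpha m$. The main step is to show that these errors are summable.

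**Lemma 9.** $\sum_t\epsilon_t\le8\alpha mN^7HD$.

*Proof.* Fix $\Delta\in(0,\alpha m)$. Divide the rounds with $\epsilon_s>\Delta$, in order, into batches of $2MN^3$ rounds. We bound the number of complete batches.

Call a pair $(a,a')$ *settled* at round $s$ if $v^*$ maximizes $\langle v,c(a)-c(a')\rangle$ over $P_s$. A settled pair remains settled.

Take a complete batch with last round $t$, and use the actions $\hat a_s$ computed in round $t$. Discard the at most $M$ rounds in which $\hat a_s$ is not a best response to $v^*$. More than $MN^3$ rounds remain. So there is a set $Z$ of $M+1$ remaining rounds on which $(o_s,a_s^*,\hat a_s)$ equals a fixed triple $(o,a^*,\hat a)$.

On $Z$, both $\hat a$ and $a^*$ are best responses to $v^*$. Thus
$$r_s(\hat a)-r_s(a^*)=\langle v^*,c(\hat a)-c(a^*)\rangle\qquad(s\in Z).\tag{7}$$
The cut for $(\hat a,a^*)$ therefore makes this pair settled at round $t+1$.

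*Case 1: the pair $(\hat a,a^*)$ was not settled at the first round of the batch.* This happens for at most $N^2$ batches.

*Case 2: it was already settled.* Put $g=c(\hat a)-c(o)$. For $s\in Z$, let $v\in P_s$ attain $\mathrm{lo}_s(c(a^*)-c(o))$. Since the pair is settled, (7) shows that $\hat a$ is at least as good as $a^*$ at price $v$. Hence
$$\begin{aligned}\Delta<\epsilon_s&=r_s(a^*)-r_s(o)-\langle v,c(a^*)-c(o)\rangle\\&\le r_s(\hat a)-r_s(o)-\langle v,g\rangle\\&\le\langle v_s-v,g\rangle\le w_s(g).\end{aligned}$$

Now choose $s\in Z$ maximizing $r_s(\hat a)-r_s(o)$. The cut for $(\hat a,o)$ forces every $v'\in P_{t+1}$ to satisfy
$$\langle v',g\rangle\le r_s(\hat a)-r_s(o)\le\langle v_s,g\rangle.$$
Together with (6) and $P_{t+1}\subseteq P_s$, this gives $w_{t+1}(g)\le(1-N^{-2})w_s(g)$.

So the batch shrinks a width larger than $\Delta$ by a factor of $1-N^{-2}$. For each pair $(\hat a,o)$, this can happen at most $1+N^2\ln(\alpha m/\Delta)$ times.

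Counting both cases and one incomplete batch,
$$\#\{t:\epsilon_t>\Delta\}\le2MN^3\big(1+2N^2+N^4\ln(\alpha m/\Delta)\big).$$
Integrating over $\Delta\in(0,\alpha m)$ gives
$$\sum_t\epsilon_t\le2MN^3\alpha m(N^2+1)^2\le8\alpha mN^7HD.\qquad∎$$

**Theorem 10 (core guarantee).** *If $(x,v^*)$ is $D$-balanced, Algorithm 1 has regret at most $9\alpha mN^7HD$ against $x$ on every prefix.*

*Proof.* Each $\mathrm{lo}_t(g)$ is nondecreasing and moves by at most $\alpha m$ in total. So the $N^3$ rates have total movement at most $2\alpha mN^3$. Since $\lambda\le2HD$, Lemma 8 gives
$$\sum_{t\le\tau}\big(\tilde r_t(x_t)-\tilde r_t(a_t)\big)\le8\alpha mN^3HD.$$
We have $r_t(a_t)\ge\tilde r_t(a_t)$ and $r_t(x_t)\le\tilde r_t(x_t)+\epsilon_t$. The filter loses at most $\alpha m(2N^3\lambda+D+1)\le5\alpha mN^3HD$. By Lemma 9, the regret is at most $\alpha mHD(8N^7+13N^3)\le9\alpha mN^7HD$. ∎

## 5 Extensions

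### 5.1 Extension 1: Unknown Burst

The learner can compute its regret against the optimum of the past, and it can use that quantity to revise its guess of $D$.

*Proof of Theorem 1.* In part (a), the base algorithm is that of Section 3, and we put $C=82\alpha$. In part (b), it is Algorithm 1, and we put $C=9\alpha mN^7H$. In both cases $C\ge3\alpha m$.

Let $R_t$ be $\mathrm{OPT}^{(t)}$ minus the reward earned through round $t$. Start the base algorithm with parameter $d=1$. Whenever $R_t>4Cd$, set $d=R_t/C$ and restart it from round $t+1$. After each round and its possible update, we have $R_t\le4Cd$.

Let $D=\max\{1,2D^*\}$, and take a $D$-balanced pair from Lemma 3. Suppose a run starts after round $\tau$ with $d\ge D$. Then $R_\tau\le Cd$. By (2) and the base guarantee, throughout this run
$$R_t\le R_\tau+Cd+2\alpha mD\le3Cd.$$
So this run never ends.

Consequently, a restart at round $\tau$ can occur only when the current parameter is below $D$. In that case (2) gives
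$$R_\tau\le R_{\tau-1}+1+2\alpha mD\le5CD.$$
Thus $d\le5D$ always, and $\mathrm{OPT}-\mathrm{ALG}=R_T\le20CD$. ∎

### 5.2 Extension 2: When the Optimum Does Not Pace

An allocation attaining $\mathrm{OPT}_D$ need not use best responses, so the cuts of Algorithm 1 may be invalid. We instead hold a reference price fixed and round rewards with *relative* precision around it. The rounding error is then a small fraction of the gaps at that price. If the gaps grow large, the reference price was poor, which gives a cut.

**A phase.** A phase has a price $v\in[0,\alpha]^m$ and a tolerance $d\ge144\kappa$. Put $\delta=\sqrt{\kappa/d}$ and write $\gamma_t(a)=\gamma_t(a;v)\in[0,2\alpha m]$. Let
$$\Gamma=\Big\{\pm\frac{(1+\delta)^k-1}{T}:\ k=0,1,\dots,\lceil\log_{1+\delta}(1+2\alpha mT)\rceil\Big\}.$$
Then $|\Gamma|\le7\ell/\delta$. Rounding $\xi\in[-2\alpha m,2\alpha m]$ down to $\Gamma$ loses at most $\delta(|\xi|+1/T)$.

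Start a fresh controller and filter, with $A_t=\mathcal A$. There is one exchange $(a,a',\xi)$ for each pair of actions and each $\xi\in\Gamma$. It has cost vector $c(a')-c(a)$ and constant rate $\langle v,c(a')-c(a)\rangle+\xi$. For $e_t(a,a')$, take $\xi$ to be $\gamma_t(a)-\gamma_t(a')$ rounded down. Then
$$0\le r_t(a')-r_t(a)-\rho_t(a,a')\le\delta\big(\gamma_t(a)+\gamma_t(a')+1/T\big).\tag{8}$$
The left inequality gives the controller's cycle condition.

Let $I$ be the rounds of the phase so far, and put $\Lambda_I=\Phi_I(v)-\sum_{t\in I}r_t(a_t)$. The phase is *complete*, and stops, once $\Lambda_I\ge d$.

**Lemma 11.** *Let $x$ have burst at most $D$. The learner's regret against $x$ on a phase $I$ is at most $7\sqrt{\kappa d}$. If the phase is complete, then $\Phi_I(v)-\mathrm{Rew}_I(x)\ge d/2$.*

*Proof.* There are $n\le7N^2\ell/\delta$ exchanges. By Lemma 8, the proposals have burst at most $W=2n\lambda+D$, and $\alpha m(W+1)\le\kappa/\delta$.

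Let $X=\mathrm{Rew}_I(x)-\sum_{t\in I}r_t(a_t)$. The rates are constant, so Lemma 8 and (8) give
$$X\le\delta\Big(1+\sum_{t\in I}\gamma_t(a_t)+\sum_{t\in I}\gamma_t(x_t)\Big).$$
By (1), the two sums are at most $\Lambda_I+\alpha mW$ and $\Lambda_I-X+\alpha mW$, respectively. One round raises $\Lambda_I$ by at most $1+\alpha m\le d$, so $\Lambda_I\le2d$. Hence $(1+\delta)X\le4\delta d+2\kappa$, which gives $X\le6\sqrt{\kappa d}$.

The filter loses at most $\kappa/\delta=\sqrt{\kappa d}$, proving the first claim. In a complete phase,
$$\Phi_I(v)-\mathrm{Rew}_I(x)=\Lambda_I-X\ge d-6\sqrt{\kappa d}\ge d/2.\qquad∎$$

**Choosing the prices.** We use the central-cut ellipsoid step (Grötschel et al., 1988). Given an ellipsoid in $\mathbb R^m$ and a halfspace through its center, this step computes an ellipsoid containing their intersection. It multiplies the volume by at most $e^{-1/(2m+2)}$.

The algorithm runs epochs with $d=144\kappa\cdot4^k$, for $k=0,1,\dots$. Each epoch starts from the ball circumscribing $[0,\alpha]^m$ and ends after $J=\lceil8m^2\ell\rceil$ cuts. Let $v$ be the current center.

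- If $v$ is outside the box, cut parallel to a violated box constraint, keeping the box.
- Otherwise run a phase $I$ at price $v$. When it completes, take a subgradient $h$ of $\Phi_I$ at $v$ and keep the halfspace $\{u:\langle h,u-v\rangle\le0\}$. If $h=0$, end the epoch.

*Proof of Theorem 2.* Let $x$ attain $\mathrm{OPT}_D$, and let $v^*\in[0,\alpha]^m$ be an optimal dual for $\mathrm{OPT}$. The quantity $\Phi_I(v^*)-\mathrm{Rew}_I(x)$ is additive over intervals and equals $L_D$ on $[T]$. By (1), it is at least $-\alpha mD$ on every interval. It is therefore at most $L_D+2\alpha mD$ on every interval.

Let $U$ be the set of $u\in[0,\alpha]^m$ with $\|u-v^*\|_\infty\le1/(mT)$. Its volume is at least $(mT)^{-m}$, and $\Phi_I(u)\le\Phi_I(v^*)+1$ for every $u\in U$.

Consider an epoch with $d\ge4L_D+144\kappa$. Then $d/2>L_D+2\alpha mD+1$. By Lemma 11, each complete phase has $\Phi_I(u)<\Phi_I(v)$ for all $u\in U$. By convexity, $h\ne0$ and the cut keeps $U$. The initial ball has volume at most $(\alpha m)^m$, so the number of cuts is at most
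$$(2m+2)\,m\ln(\alpha m^2T)<J.$$
This epoch therefore never ends.

So the last epoch has $d\le16L_D+576\kappa$. Each epoch has at most $J$ phases, and $\sqrt d$ doubles between epochs. By Lemma 11, the total regret is at most
$$14J\sqrt{\kappa(16L_D+576\kappa)}=O\Big(m^2\ell\,\big(\kappa+\sqrt{\kappa L_D}\big)\Big).\qquad∎$$

## 6 Lower Bounds

The bounds in this section hold for every budget-feasible algorithm, even one that is randomized, plays fractionally and knows all parameters. Throughout, $D$ is a positive integer. We adapt the martingale-price argument of Braverman et al. (2025). The additional task is to make the pacing comparator optimal, or nearly so.

Let $p_0,p_1,\dots$ be a $[0,1]$-valued martingale, and let $\tau\le T/(2D)$ be a stopping time. For $j\le\tau$, window $j$ consists of two blocks of $D$ rounds. The first block carries the value $p_{j-1}$ and the second carries $p_j$. All later rounds carry $p_\tau$. Write $q_t$ for the value carried by round $t$. If $\xi_t$ is bounded and determined once the learner acts in round $t$, then
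$$\mathbb E\sum_tq_t\xi_t=\mathbb E\Big[p_\tau\sum_t\xi_t\Big].\tag{9}$$

For $k$ a positive multiple of $4$, the *$k$-walk* starts at $1/2$ and takes fair steps of $\pm1/k$. It stops on reaching $\{0,1\}$ or after $k^2/8$ steps. By Kolmogorov's inequality, it reaches the boundary with probability at most $1/2$. Hence $\mathbb E\tau\ge k^2/16$.

**Theorem 12.** *Let $k$ be a positive multiple of $4$ and let $T\ge Dk^2/4$. There is a random input with $m=2$, $N\le2k+4$ and $\alpha=4$ on which $D^*\le D$ always, and every algorithm has $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge Dk/128$.*

*Proof.* Use the $k$-walk and the plan $b=(1/2,1/2)$, and put $\theta=1/(8k)$. In a round inside a window, exactly two actions have reward $1$. Their costs are
$$\big(\tfrac12,\ \tfrac12+\theta\big)\pm\tfrac14(1,-q_t).$$
After the windows, one action of cost $b$ has reward $1$. All other rewards are zero.

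In each window, let the comparator use the plus sign in the block with the larger value and the minus sign in the other. It meets the plan exactly on that window, because $2D\theta=D/(4k)$. It earns $T$, so it is optimal. Its prefix deviations from the plan are at most $D/2$, so its burst is at most $D$.

Let $Z$ be the learner's total mass on zero-reward actions. This equals its regret. Consider the score $\langle(q_t,1),c(a)-b\rangle$. For a rewarded action it is $\theta$ inside the windows and $0$ afterwards. For every action it is at least $-1$. So the learner's total score is at least $2D\tau\theta-2Z$.

By (9) and budget feasibility, the expected total score is at most zero. Hence $\mathbb EZ\ge D\theta\,\mathbb E\tau\ge Dk/128$. ∎

Taking $k=\Theta(\sqrt{T/D})$ gives regret $\Omega(\sqrt{DT})$ for two resources with unrestricted costs, whenever $T\ge4D$.

**Theorem 13.** *Consider one resource, one non-null action of cost $1$, the plan $b_t=1/2$, and even $T$. In each case below there is a random input on which the stated promise always holds and every algorithm satisfies the stated bound.*

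*(a) If $T\ge2D$, then $D^*\le D$ and $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge D/4$.*

*(b) If $k$ is a positive multiple of $4$ and $T\ge Dk^2/4$, then $L_D\le Dk^2/16$ and $\mathbb E[\mathrm{OPT}_D-\mathrm{ALG}]\ge Dk/32$.*

*(c) If $k$ is a positive integer and $T\ge2D(k+1)(2k)^k$, then $L_D\le2D$ and $\mathbb E[\mathrm{OPT}_D-\mathrm{ALG}]\ge Dk/12$.*

Part (a) is the usual spend-or-save example. Part (b) shows that the term $\sqrt{DL_D}$ is needed. Part (c) allows $k=\Theta(\log(T/D)/\log\log(T/D))$, so Theorem 2 cannot be made independent of the horizon.

*Proof.* Let $T_0=2D\tau$. The reward is $q_t$ through round $T_0$ and then alternates between $1$ and $0$.

Suppose the learner accepts the fraction $f_t$ in round $t$. Its reward after round $T_0$ is at most
$$\min\Big\{\frac{T-T_0}2,\ \frac T2-\sum_{t\le T_0}f_t\Big\}\le\frac{T-T_0}2-p_\tau\sum_{t\le T_0}\Big(f_t-\frac12\Big).$$
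Apply (9) with $\xi_t=(f_t-\frac12)\mathbf 1\{t\le T_0\}$. This gives $\mathbb E\,\mathrm{ALG}\le\mathbb EU$, where $U=\frac12\sum_{t\le T_0}q_t+\frac12(T-T_0)$.

Let $x$ take the better block of each window and then every reward of $1$. It spends exactly the budget, has burst at most $D$, and earns $U+\frac D2\sum_{j\le\tau}|p_j-p_{j-1}|$. Therefore
$$\mathbb E[\mathrm{OPT}_D-\mathrm{ALG}]\ge\frac D2\,\mathbb E\sum_{j\le\tau}|p_j-p_{j-1}|.\tag{10}$$
Weak duality and (1) at price $1/2$ give
$$L_D\le\mathrm{OPT}-\mathrm{Rew}_{[T]}(x)\le D\sum_{j\le\tau}\mu_j,\qquad\mu_j=\min\{|p_{j-1}-\tfrac12|,\,|p_j-\tfrac12|\}.\tag{11}$$

For (a), take one fair step from $1/2$ to $0$ or $1$. Then (11) shows that $x$ is optimal, and (10) gives $D/4$. For (b), use the $k$-walk in (10) and (11), with $\mu_j\le1/2$.

For (c), put $n=(2k)^k$ and $h_i=(2k)^i/(2n)$ for $0\le i\le k$. An *excursion* starts at $1/2$ and moves to $1/2\pm h_0$ with a fair sign. From distance $h_i$ with $i<k$, it moves to distance $h_{i+1}$ on the same side with probability $1/(2k)$. Otherwise it returns to $1/2$ and ends. It also ends at distance $h_k=1/2$, which it reaches with probability $1/n$. Every step has mean zero, and there are at most $k+1$ steps.

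An excursion reaches distance $h_i$ with probability $(2k)^{-i}$, and its next step then has expected length at least $h_i$. So its expected total movement is at least $kh_0=k/(2n)$. Only outward steps contribute to $\sum_j\mu_j$. The contribution of one excursion is at most $1/2$ and has expectation $kh_0/(2k)=1/(4n)$.

Run up to $n$ independent excursions. Stop after an excursion if it reached distance $1/2$ or if the running sum of the $\mu_j$ exceeds $1$. Then (11) gives $L_D\le2D$ always.

By Markov's inequality, the second stopping rule applies with probability at most $1/4$. So the expected number of excursions started is at least
$$\sum_{j=0}^{n-1}(1-1/n)^j-\frac n4\ge\frac n3.$$
Whether an excursion is started does not depend on its own steps. The expected total movement is thus at least $k/6$, and (10) gives the bound $Dk/12$. ∎
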